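# CAN A SOURCE BE NON-CIRCULAR AT ORDER 4 ONLY? BLIND IDENTIFICATION IN CIRCULAR NOISE OF UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the identification of a complex mixture of independent non-circular sources when the additive noise is circular but otherwise arbitrary. The problem turns on whether a source can be non-circular at an order $d\ge2$ and at no higher order. We show that this is impossible if $\mathrm E\exp(\lambda|x|^{d/(d-1)})$ is finite for all $\lambda$, and we construct such a source for which it is finite for small $\lambda>0$. Hence two sensors determine the (non-collinear) mixing directions of any number of BPSK or QAM sources, whatever the circular noise. For $I$ sources that are non-circular at order $d$ and have tail exponent $\beta$, we obtain a dichotomy. We assume that the directions are separated, that the non-circularity is bounded below and that a quantile of the noise is bounded. If $\beta>d/(d-1)$ or $2I\le d+1$, the directions can be estimated from $T$ independent samples with error $O(T^{-1/2})$. In all other cases, if the bounds are loose enough, there is no consistent estimator.

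## 1 INTRODUCTION

We work with the Independent Component Analysis (ICA) model
$$Y=\mathbf MX+N,\tag{1}$$
with observation $Y\in\mathbb C^J$, sources $X=(x_1,\dots,x_I)^T$ and noise $N\in\mathbb C^J$. We take $J\ge2$ and allow any $I\ge1$. The columns $M_k$ of $\mathbf M$ are non-zero and pairwise non-collinear, and $x_1,\dots,x_I,N$ are independent. The noise is *circular*: $e^{\mathrm i\theta}N$ has the same distribution as $N$ for every real $\theta$. It may be non-Gaussian, have dependent entries and have no moments. The task is to find the columns of $\mathbf M$ up to order and scale.

De Lathauwer and De Moor [1] treat the case $I\le J$ for sources that are non-circular at order 2 or at order 4. They take the noise to be circular and observe that it does not enter $\mathrm E\{YY^T\}$. The same holds for every cumulant with unequal numbers of conjugated and unconjugated arguments [2]. A Gaussian source can be non-circular at order 2 and at no other order. Can a source be non-circular at order 4 and at no other order? If not, further noise-free cumulants are always available, and one may hope to handle any number of sources.

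The corresponding question for non-Gaussianity is settled by Marcinkiewicz's theorem [3]: a polynomial that is the logarithm of a characteristic function has degree at most 2. Identifiability theory without noise or with Gaussian noise rests on this fact. See [4, Ch. 10] for real mixtures, [5] for complex mixtures, and [6, 7] for recent extensions. Noise of unknown distribution is allowed in [8], but it must have independent components, which excludes interferers that reach all sensors. We know of no corresponding theory for general circular noise.

We find that the analogue of Marcinkiewicz's theorem holds for light tails (Section 3) and fails at the tail exponent $d/(d-1)$ (Section 4). The construction in Section 4 is the main step of the paper. Section 5 characterizes the sources whose directions are identifiable in every circular noise. Section 6 proves the dichotomy stated in the abstract. At order 4, it says that two sources can always be handled, while for three or more the critical tail exponent is $4/3$.

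We write $\cdot^T$, $\cdot^*$ and $\cdot^H$ for transposition, conjugation and their combination, and $\sim$ for equality in distribution. For unit vectors, $\delta(U,V)=(1-|U^HV|^2)^{1/2}$. This is a metric on complex lines. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 STATISTICS THAT ARE FREE OF CIRCULAR NOISE

Let $\varphi_Y(t)=\mathrm E\exp(\mathrm i\,\mathrm{Re}\,t^HY)$. On a ball around $0$ where $\varphi_Y$ has no zeros, let $\psi_Y$ be its continuous logarithm with $\psi_Y(0)=0$. For a function $g$ on such a ball, define
$$g^\circ(t)=\frac1{2\pi}\int_0^{2\pi}g(e^{\mathrm i\theta}t)\,d\theta,\qquad g^\sharp=g-g^\circ .$$
Since $\psi_N^\sharp=0$, model (1) gives
$$\psi_Y^\sharp(t)=\sum_{k=1}^I\psi_{x_k}^\sharp(M_k^Ht).\tag{2}$$
Nothing else survives the addition of an arbitrary circular noise:

**Lemma 1** *Two random vectors satisfy $\psi_Z^\sharp=\psi_{Z'}^\sharp$ near $0$ iff $Z+N\sim Z'+N'$ for some circular $N$ and $N'$, independent of $Z$ and $Z'$ respectively.*

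*Proof.* The "if" part is immediate. Conversely, near $0$ we have $\varphi_Z=a\,\varphi_{Z'}$, where $a(e^{\mathrm i\theta}t)=a(t)$. Averaging gives $\varphi_Z^\circ=a\,\varphi_{Z'}^\circ$, so that $\varphi_Z\varphi_{Z'}^\circ=\varphi_{Z'}\varphi_Z^\circ$ on a small ball. Both $\varphi_Z^\circ$ and $\varphi_{Z'}^\circ$ are characteristic functions of circular vectors. Multiply the identity by a circular characteristic function supported in that ball, such as the normalized autoconvolution of a radial bump function. It then holds everywhere. ∎

For a scalar $x$ with finite moments, let $\kappa^{(p,q)}$ be the cumulant with $p$ arguments $x$ and $q$ arguments $x^*$. We call $x$ *non-circular at order $d$* if $\kappa^{(p,q)}\ne0$ for some $p\ne q$ with $p+q=d$. The Taylor series of $\psi_x^\sharp(w)$ is
$$\sum_{p\ne q}\Big(\frac{\mathrm i}2\Big)^{p+q}\frac{\kappa^{(p,q)}}{p!\,q!}\,(w^*)^pw^q .\tag{3}$$

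For arbitrary $x$, we define the *top order* $\nu(x)$ as follows. If $\psi_x^\sharp$ is a polynomial in $w,w^*$ near $0$, then $\nu(x)$ is its degree, with $\nu(x)=0$ for the zero polynomial. Otherwise $\nu(x)=\infty$. Rescaling $x$ does not change $\nu(x)$. By (3), non-circularity at order $d$ implies $\nu(x)\ge d$.

## 3 SOURCES WITH LIGHT TAILS

The positive result uses the classical growth argument behind the theorems of Cramér and Marcinkiewicz. The case $d=2$ is close to Kudina's theorem [9] on the components of radially symmetric distributions with tails lighter than Gaussian.

**Theorem 1** *Let $d\ge2$ and let $\mathrm E\exp(\lambda|x|^{d/(d-1)})<\infty$ for all $\lambda>0$. If $x$ is non-circular at some order $D\ge d$, then it is non-circular at infinitely many orders, and $\nu(x)=\infty$.*

*Proof.* The $n$th cumulant of the real variable $\mathrm{Re}(e^{-\mathrm i\theta}x)$ is
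$$2^{-n}\sum_{p+q=n}\binom np\kappa^{(p,q)}e^{-\mathrm i(p-q)\theta}.$$
It depends on $\theta$ iff $x$ is non-circular at order $n$. Choose $\theta_1,\theta_2$ for which the $D$th cumulants differ, and put $L_j(\zeta)=\mathrm E\exp(\zeta\,\mathrm{Re}(e^{-\mathrm i\theta_j}x))$.

By Young's inequality, $L_j$ is entire and $\log^+|L_j(\zeta)|=o(|\zeta|^d)$. Since $L_j(0)=1$, Jensen's formula shows that the mean of $\log|L_j|$ over the circle $|\zeta|=r$ is non-negative. The mean of $\big|\log|L_j|\big|$ is therefore $o(r^d)$.

Suppose that $x$ is non-circular at only finitely many orders. Then $L_1=e^gL_2$ for a polynomial $g$ whose $D$th coefficient $g_D$ is non-zero. But
$$|g_D|\,r^D\le\frac1\pi\int_0^{2\pi}|\mathrm{Re}\,g(re^{\mathrm i\theta})|\,d\theta=o(r^d),$$
which contradicts $D\ge d$. ∎

A bounded variable is determined by its cumulants. Thus every bounded source that is not a translate of a circular variable has $\nu(x)=\infty$. This includes BPSK, QAM4 and QAM16.

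## 4 SOURCES THAT ARE NON-CIRCULAR AT FINITELY MANY ORDERS

We now show that "for all $\lambda$" in Theorem 1 cannot be replaced by "for some $\lambda$". At the critical exponent, the cumulants with $p\ne q$ and $p+q\le d$ can be prescribed, subject only to conjugate symmetry, while all those with $p\ne q$ and $p+q>d$ vanish.

The representation of an entire function as a quotient of characteristic functions goes back to Gol'dberg [10]. Here we need a circular denominator and the smallest possible order of growth.

**Theorem 2** *Let $d\ge2$, and let $g$ be a polynomial in $w,w^*$ of degree at most $d$, with $g(0)=0$ and $g(-w)=g(w)^*$. There exist a random variable $x$ and a circular random variable $\tilde x$ such that*
$$\varphi_x(w)=e^{g(w)}\varphi_{\tilde x}(w),\qquad w\in\mathbb C.\tag{4}$$
*Both have strictly positive densities bounded by $C\exp(-c|y|^{d/(d-1)})$.*

*Proof.* For $d=2$, Gaussian variables of sufficiently large variance will do. Let $d\ge3$.

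We regard $x$ and $w$ as vectors in $\mathbb R^2$. We write points of $\mathbb C^2$ as $z=s+\mathrm it$ with $s,t\in\mathbb R^2$, and put
$$z\cdot z=|s|^2-|t|^2+2\mathrm i\,s\cdot t,\qquad\langle s\rangle=(1+|s|^2)^{1/2}.$$
The hypothesis says that $g(t)=P(\mathrm it)$, where $P$ has real coefficients and $P(0)=0$. We will construct the Laplace transform of $x$ in the form
$$L(z)=F(z\cdot z)^n\,H(z),\qquad H(z)=Q(z\cdot z)^m\,e^{P(z)} .\tag{5}$$
The factor $Q^m$ makes $L$ integrable in imaginary directions. The factor $F^n$ makes its inverse transform positive.

*Step 1: the function $F$.* Put $\rho=d/2$ and let $F(u)=\sum_{k\ge0}u^k/\Gamma(1+k/\rho)$ be the Mittag-Leffler function. We use two known facts.

First, $F(-u)$ is completely monotone on $u\ge0$ [11]. Since $F$ is entire, it follows that $F(u)=\mathrm Ee^{uS}$ for all $u\in\mathbb C$, with a random variable $S\ge0$ that is not almost surely zero. Second [12, §18.1],
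$$F(u)=\rho\exp(u^\rho)+O(1/|u|),\qquad |u|\to\infty,\quad|\arg u|\le\pi/d.\tag{6}$$

On the real axis, $\ell=\log F$ is therefore convex, with $\ell(0)=0$ and $\ell'>0$. From $\ell'(u)\ge\ell(u)/u$ for $u>0$, and from (6), we obtain
$$\ell'(u)\ge c(1+u)^{\rho-1},\qquad u\ge-\tfrac12.\tag{7}$$
The representation by $S$ also gives
$$|F(u)|\le F(\mathrm{Re}\,u),\qquad u\in\mathbb C.\tag{8}$$

*Step 2: the function $Q$.* We need an entire function, positive on the real axis, with $Q(0)=1$ and the following properties:

- (i) $\log|Q(u)|\le C(1+|u|)^\rho$ everywhere.
- (ii) $\log|Q(u)|\le C-c|u|^\rho$ in a sector around the negative axis.
- (iii) In a sector around the positive axis, $Q$ has no zeros and $|\log Q(u)|\le C(1+|u|)^\rho$.

For even $d$, take $Q(u)=\exp(-(-u)^\rho)$.

For odd $d$, let $\Pi$ be the canonical product of genus $\lfloor\rho\rfloor$ with zeros $-k^{1/\rho}$, $k\ge1$. Since $\rho$ is not an integer, the classical estimates [13, Lectures 4, 5 and 12] give $\log|\Pi(u)|\le C(1+|u|)^\rho$ everywhere, and
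$$\log\Pi(u)=\frac{\pi}{\sin\pi\rho}\,u^\rho+o(|u|^\rho)$$
uniformly in every closed sector that omits the negative axis. As $\rho\ge3/2$, there is a $\gamma\in(0,\pi)$ with $\cos(\rho\gamma)/\sin(\pi\rho)<0$. Take
$$Q(u)=\Pi(-e^{\mathrm i\gamma}u)\,\Pi(-e^{-\mathrm i\gamma}u).$$
Its zeros lie on the rays $\arg u=\pm\gamma$, it is positive on the real axis, and (i) and (iii) hold. For small $|\arg v|$,
$$\log|Q(-v)|=\frac{2\pi\cos\rho\gamma}{\sin\pi\rho}\,\mathrm{Re}\,v^\rho+o(|v|^\rho),$$
which gives (ii).

*Step 3: the choice of $m$.* Let $\epsilon>0$ be small. If $|s|\le\epsilon|t|$, then $z\cdot z$ lies in the sector of (ii) and has modulus at least $|t|^2/2$. For large $m$ we thus have $\log|H(z)|\le C-|t|^d$ in this region. In the remaining region, $|t|<|s|/\epsilon$ and we can use (i). Altogether,
$$|H(s+\mathrm it)|\le\exp\big(C\langle s\rangle^d-|t|^d\big).\tag{9}$$
Fix an $m$ for which (9) holds both for $P$ and for the zero polynomial.

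Define
$$f(y)=\frac1{(2\pi)^2}\int_{\mathbb R^2}L(s+\mathrm it)\,e^{-(s+\mathrm it)\cdot y}\,dt,\qquad y\in\mathbb R^2.\tag{10}$$
By (8) and (9) the integral converges, and by Cauchy's theorem it does not depend on $s$. It is real because $L(z^*)=L(z)^*$. Moreover, $|f(y)|\le\exp(C_n\langle s\rangle^d-s\cdot y)$. Taking $s$ in the direction of $y$, with length a small multiple of $|y|^{1/(d-1)}$, gives the tail bound in the theorem. Fourier inversion now yields $\int e^{z\cdot y}f(y)\,dy=L(z)$, and in particular $\int f=1$.

It remains to prove that $f>0$ for large $n$. We use the saddle-point method (cf. [14]), with error bounds that are uniform in $y$. From here on, constants do not depend on $n$, $s$ or $y$.

*Step 4: derivatives of $\log L$.* By (6), (iii) and positivity on the real axis, $F$ and $Q$ have no zeros in a sufficiently narrow sector $\Sigma$ with vertex $-1/2$ around the half-line $[-1/2,\infty)$. Their logarithms, taken real on that half-line, are $O((1+|u|)^\rho)$ in $\Sigma$.

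If $|t|<\eta\langle s\rangle$, then
$$\mathrm{Re}(z\cdot z)+\tfrac12\ge(\tfrac12-\eta^2)\langle s\rangle^2,\qquad|\mathrm{Im}(z\cdot z)|\le2\eta\langle s\rangle^2 .$$
So $z\cdot z\in\Sigma$ for a small fixed $\eta\in(0,1)$. On this region, $\Lambda(z)=\log F(z\cdot z)$ and $h(z)=\log H(z)$ are holomorphic, real for $t=0$, and bounded by $C\langle s\rangle^d$.

The region contains the complex ball of radius $\eta\langle s\rangle/2$ around each real $s$. By Cauchy's estimates, the derivatives of $\Lambda$ and $h$ of order $k=2,3$ are bounded by $C\langle s\rangle^{d-k}$ for $|t|\le\eta\langle s\rangle/4$. By (7),
$$\nabla^2\Lambda(s)=2\ell'(|s|^2)\,\mathbf I+4\ell''(|s|^2)\,ss^T\succeq c\langle s\rangle^{d-2}\,\mathbf I .$$
For large $n$, the function $\Phi=\log L=n\Lambda+h$ therefore satisfies
$$c_0\,n\langle s\rangle^{d-2}\,\mathbf I\preceq\nabla^2\Phi(s)\preceq C_0\,n\langle s\rangle^{d-2}\,\mathbf I .\tag{11}$$

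*Step 5: positivity.* Fix $y$. By (11), $\Phi(s)-s\cdot y$ has a minimizer $s\in\mathbb R^2$, at which $\nabla\Phi(s)=y$. Use this $s$ in (10), and put
$$A=n\langle s\rangle^d\ge n,\qquad t=\langle s\rangle\,\tau/\sqrt A .$$
Then $f(y)$ is a positive multiple of $\int G(\tau)\,d\tau$, where $G(\tau)=e^{-\mathrm it\cdot y}L(s+\mathrm it)/L(s)$.

For $|\tau|\le\eta\sqrt A/4$, Taylor's formula gives
$$G(\tau)=\exp\big(-\tfrac12\tau^T\mathbf B\tau+R(\tau)\big),\qquad c_0\mathbf I\preceq\mathbf B\preceq C_0\mathbf I,\qquad|R(\tau)|\le C_1|\tau|^3/\sqrt A .$$
Let $\eta_1=\min\{\eta/4,\,c_0/(4C_1)\}$. On the disc $|\tau|\le\eta_1\sqrt A$ we have $|R|\le c_0|\tau|^2/4$. Since $|e^R-1|\le|R|e^{|R|}$, the integral of $G$ over this disc differs from that of $\exp(-\frac12\tau^T\mathbf B\tau)$ by at most $C/\sqrt A$. Once $\eta_1\sqrt n\ge1$, the latter integral is at least $c_1=\pi e^{-C_0/2}$.

Outside the disc we have $|t|\ge\eta_1\langle s\rangle$. By (8), convexity and (7),
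$$\log\frac{|F(z\cdot z)|}{F(|s|^2)}\le\ell\big(|s|^2-\eta_1^2\langle s\rangle^2\big)-\ell(|s|^2)\le-\eta_1^2\langle s\rangle^2\,\ell'\big(|s|^2-\eta_1^2\langle s\rangle^2\big)\le-c_2\langle s\rangle^d .$$
Combine this with (9) and $H(s)\ge\exp(-C\langle s\rangle^d)$. For large $n$ we obtain $|G|\le\exp(-c_2A/2-|t|^d)$. Since $d\tau=A\langle s\rangle^{-2}dt$, we conclude that
$$\int G(\tau)\,d\tau\ \ge\ c_1-CA^{-1/2}-CAe^{-c_2A/2}.$$
As $A\ge n$, this is positive for all $y$ simultaneously when $n$ is large.

Let $x$ have density $f$. Define $\tilde x$ by the same construction with $P=0$, taking $n$ large enough for both. The Laplace transform of $\tilde x$ depends only on $z\cdot z$, so $\tilde x$ is circular. Equation (4) follows from (5). ∎

For $d=4$ we have $F(u)=e^{u^2}\operatorname{erfc}(-u)$, and for $g(w)=\mathrm{Re}\,w^4$ the value $m=3$ satisfies (9). So, for all large $n$,
$$\varphi_x(w)=\operatorname{erfc}(|w|^2)^n\exp\big((n-3)|w|^4+\mathrm{Re}\,w^4\big)\tag{12}$$
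is the characteristic function of a source that is non-circular at order 4 and at no other order.

## 5 IDENTIFIABILITY

Equation (2) is a sum of ridge functions. Removing the terms one at a time is the classical Darmois–Skitovich technique [4, 5]. We give a quantitative form, which will also be used for estimation. Let $\|\cdot\|_r$ be the $L^2$ norm for the uniform probability measure on the ball $|t|\le r$ in $\mathbb C^J$. Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives.

**Lemma 2** *Let $U_0,\dots,U_n$ be unit vectors, let $g_0,\dots,g_n$ be continuous on $|w|\le r$, and put $G(t)=\sum_kg_k(U_k^Ht)$. If $\omega$ is smooth with compact support in $|w|<r$, and $p+q=n$, then*
$$\Big|\int g_0\,\partial^p\bar\partial^q\omega\Big|\ \prod_{k=1}^n\delta(U_0,U_k)\le C\,\|G\|_r,\tag{13}$$
*where $C$ depends only on $\omega,n,r,J$.*

*Proof.* By uniform approximation we may take the $g_k$ smooth. For $k\ge1$, choose a unit vector $V_k\perp U_k$ with $|U_0^HV_k|=\delta(U_0,U_k)$. Put
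$$D_k=\sum_j(V_k)_j\frac{\partial}{\partial t_j}\quad(k\le p),\qquad D_k=\sum_j(V_k)_j^*\frac{\partial}{\partial t_j^*}\quad(k>p).$$
The operator $D_k$ annihilates $g_k(U_k^Ht)$. Hence
$$D_1\cdots D_nG=a\,(\partial^p\bar\partial^qg_0)(U_0^Ht),\qquad|a|=\prod_k\delta(U_0,U_k).$$
Multiply by $\omega(U_0^Ht)\,\chi(t-U_0U_0^Ht)$, where $\chi$ is a fixed radial bump function on $U_0^\perp$ with integral 1. Take its support so small that the product is supported inside the ball. Integration by parts and the Cauchy–Schwarz inequality give (13). ∎

The integral in (13) vanishes for all $\omega$ and all $p+q=n$ iff $g_0$ is a polynomial of degree less than $n$.

**Theorem 3** *Consider model (1) and one of its sources $x_k$.*

*(a) Suppose that $Y\sim\mathbf M'X'+N'$, a model of the same kind with $I'$ sources. If $\nu(x_k)\ge I+I'-1$, then $M_k$ is collinear with a column of $\mathbf M'$.*

*(b) If $\mathbf M$ and $\mathbf M'$ both have full column rank, then $\nu(x_k)\ge3$ suffices in (a).*

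*(c) If $\nu(x_k)<\infty$, there is a circular noise $N$ for which $\mathbf MX+N$ has the distribution of a model with no column collinear with $M_k$.*

Thus, when the number of sources is not prescribed, a direction is identifiable in every circular noise iff its source has infinite top order.

*Proof.* (a) Normalize all columns and subtract the two versions of (2). Apply Lemma 2 on a small ball, with $G=0$, $g_0=\psi_{x_k}^\sharp$ and $n=I+I'-1$. For some $\omega,p,q$ the integral is non-zero, so one of the distances vanishes. The columns of $\mathbf M$ are non-collinear, so it is the distance to a column of $\mathbf M'$.

(b) Suppose that $M_k$ is collinear with no column of $\mathbf M'$. Move the terms of the second model that share a direction with the first to the left. This gives
$$\sum_jg_j(M_j^Ht)=\sum_l\psi_{x_l'}^\sharp(M_l'^Ht),$$
in which all directions are distinct and $g_k=\psi_{x_k}^\sharp$. By Lemma 2, all these functions are polynomials near $0$. Choose a monomial $(w^*)^pw^q$ of $g_k$ with $p+q\ge3$. Comparing the terms of that bidegree gives
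$$\sum_ja_j\,M_j^{\otimes p}\otimes(M_j^*)^{\otimes q}=\sum_lb_l\,M_l'^{\otimes p}\otimes(M_l'^*)^{\otimes q},\qquad a_k\ne0 .$$
A decomposition of a tensor of order at least 3 into non-zero rank-one terms, with linearly independent vectors in each mode, is unique [15]. Hence $M_k$ is collinear with some $M_l'$, a contradiction.

(c) Let $g$ be the polynomial that agrees with $\psi_{x_k}^\sharp$ near $0$, and let $D=\nu(x_k)$. We have $g(0)=0$, $g(-w)=g(w)^*$ and $g^\sharp=g$. For a generic $V$, the vectors $M_k+lV$, $1\le l\le D+1$, are collinear neither with each other nor with a column of $\mathbf M$. A difference of order $D+1$ annihilates polynomials of degree $D$, so
$$g(M_k^Ht)=\sum_{l=1}^{D+1}c_l\,g\big((M_k+lV)^Ht\big),\qquad c_l=(-1)^{l+1}\binom{D+1}l .$$
Theorem 2 provides independent sources $x_l'$ with $\psi_{x_l'}^\sharp=c_lg$. Replacing $M_kx_k$ by $\sum_l(M_k+lV)x_l'$ leaves (2) unchanged near $0$. Lemma 1 supplies the two noise vectors. ∎

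The value 3 in (b) cannot be lowered. If every $\psi^\sharp_{x_k}(w)$ equals $-\mathrm{Re}\,w^2$, then (2) depends on $\mathbf M$ only through $\mathbf M\mathbf M^T$. By Lemma 1, $\mathbf M$ can then be confused with $\mathbf M\mathbf V$ for any complex orthogonal $\mathbf V$. The real orthogonal ambiguity found in [1, Section 2] becomes a complex orthogonal one.

Identifiability can also fail when the number of sources is known and the sources are identically distributed.

**Theorem 4** *Let $d\ge2$, $R=\binom{J+d-1}d$ and $2I>R$. Let $U_1,\dots,U_{2I}\in\mathbb C^J$ be such that any $R$ of the tensors $U_k^{\otimes d}$ are linearly independent. Then the vectors can be rescaled by non-zero factors so that $\mathbf M=(U_1\cdots U_I)$ and $\mathbf M'=(U_{I+1}\cdots U_{2I})$ satisfy*
$$\mathbf MX+\mathbf M'\tilde X\ \sim\ \mathbf M'X+\mathbf M\tilde X .\tag{14}$$
*Here $X$ has i.i.d. entries that are non-circular at order $d$ only. The vector $\tilde X$ is independent of $X$ and has i.i.d. circular entries. All entries have densities bounded by $C\exp(-c|y|^{d/(d-1)})$.*

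*Proof.* The space of symmetric tensors of order $d$ has dimension $R$, so each $U_k^{\otimes d}$ lies in the span of the others. A generic linear relation among them therefore has no zero coefficient. Absorbing $d$th roots of the coefficients, with the appropriate signs, we obtain
$$\sum_k(M_k^Ht)^d=\sum_k(M_k'^Ht)^d=:b(t).$$
Apply Theorem 2 with $g(w)=\mathrm i^d\,\mathrm{Re}\,w^d$, and let $X$ and $\tilde X$ consist of independent copies of $x$ and $\tilde x$. Both sides of (14) have characteristic function
$$\exp\big(\mathrm i^d\,\mathrm{Re}\,b(t)\big)\,\varphi_{\mathbf M\tilde X}(t)\,\varphi_{\mathbf M'\tilde X}(t).\qquad∎$$

Both sides of (14) are instances of (1), with a noise that consists of $I$ circular interferers. The observer cannot tell which directions carry the signals and which carry the interference.

The hypothesis on the vectors holds generically. For $J=2$ we have $R=d+1$, and pairwise non-collinearity is enough, by the Vandermonde determinant. Taking $d=2I-2$ shows that the bound in Theorem 3(a) is sharp for $I=I'\ge2$.

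As an example, take three sources with characteristic function (12), and columns $(\cos\theta,\sin\theta)^T$ with $\theta=\theta_0,\ \theta_0+\pi/3,\ \theta_0+2\pi/3$. Then $b(t)=\frac98(t_1^2+t_2^2)^2$ for every $\theta_0$, so any two values of $\theta_0$ can be confused. For such equally spaced directions, the rotation is shown in [16] to be identifiable but hard to estimate in ordinary ICA. In circular noise it need not be identifiable.

## 6 ESTIMATION

Fix $J\ge2$, $I\ge1$, $d\ge2$, and constants $\beta,K>0$ and $0<\varepsilon\le1$. Let $\mathcal M$ be the class of models (1) with $I$ sources in which:

- the columns have unit norm, and $\delta(M_k,M_l)\ge\varepsilon$ for $k\ne l$;
- each source satisfies $\mathrm E\exp(|x_k/K|^\beta)\le2$;
- each source has $|\kappa^{(p,q)}|\ge\varepsilon$ for some $p\ne q$ with $p+q=d$;
- the noise satisfies $\mathrm P(|N|>K)\le1/8$.

The error of an estimate with unit columns is
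$$e(\mathbf M,\hat{\mathbf M})=\min_\pi\max_k\delta(M_k,\hat M_{\pi(k)}),$$
where $\pi$ ranges over the permutations.

**Theorem 5** *Let $Y_1,\dots,Y_T$ be independent samples of $Y$.*

*(a) If $\beta>d/(d-1)$ or $2I\le d+1$, there is an estimator with*
$$\sup_{\mathcal M}\mathrm E\,e(\mathbf M,\hat{\mathbf M})\le C\,T^{-1/2},$$
*where $C$ depends only on $J,I,d,\beta,K,\varepsilon$.*

*(b) If $\beta\le d/(d-1)$ and $2I\ge d+2$, then for all sufficiently large $K$ and sufficiently small $\varepsilon$ there is a $c>0$ such that every estimator satisfies $\sup_{\mathcal M}\mathrm E\,e(\mathbf M,\hat{\mathbf M})\ge c$ for every $T$.*

The estimator is a least-squares fit of (2). For earlier uses of the logarithm of the characteristic function in blind identification, see [17, 18].

*Proof.* (a) *The estimator.* Put $b=K+IK(\log16I)^{1/\beta}$ and $r=1/(2b)$. By Markov's inequality, $\mathrm P(|Y|\le b)\ge3/4$ throughout $\mathcal M$. Let $\mathcal E$ be the event that at least $2/3$ of the samples have norm at most $b$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $e^{-T/72}$. In that case we return an arbitrary matrix with unit columns.

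Let $\hat\varphi$ be the empirical characteristic function. Since $\cos(1/2)\ge7/8$, both $\varphi_Y$ and, on $\mathcal E$, $\hat\varphi$ have real part at least $1/4$ on the ball $|t|\le r$. Put $\hat\psi=\log\hat\varphi$. The logarithm is 4-Lipschitz on that half-plane, and $g\mapsto g^\sharp$ is an orthogonal projection. Hence
$$\|\hat\psi^\sharp-\psi_Y^\sharp\|_r\le4\|\hat\varphi-\varphi_Y\|_r .$$
Choose unit vectors $\hat M_l$ and polynomials $\hat g_l$ in $w,w^*$ for which
$$\Big\|\hat\psi^\sharp(t)-\sum_{l=1}^I\hat g_l(\hat M_l^Ht)\Big\|_r$$
is within $T^{-1/2}$ of its infimum. Taking the first such choice in a countable dense family makes the estimator measurable.

By (2) and the Weierstrass theorem, the infimum is at most $\|\hat\psi^\sharp-\psi_Y^\sharp\|_r$. Therefore, on $\mathcal E$,
$$\Big\|\sum_k\psi_{x_k}^\sharp(M_k^Ht)-\sum_l\hat g_l(\hat M_l^Ht)\Big\|_r\le\Delta:=8\|\hat\varphi-\varphi_Y\|_r+T^{-1/2}.\tag{15}$$
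Since $\mathrm E\|\hat\varphi-\varphi_Y\|_r^2\le1/T$, we have $\mathrm E\Delta\le9T^{-1/2}$.

*Uniformity over the sources.* Taking $t=wM_k$ shows that $|\varphi_{x_k}(w)|\ge|\varphi_Y(wM_k)|\ge1/4$ for $|w|\le r$. Let $\mathcal S$ be the set of distributions that satisfy this bound and the two source conditions in the definition of $\mathcal M$. The exponential moment bound gives tightness and uniform integrability of all powers, so $\mathcal S$ is weakly compact. On $\mathcal S$, the function $\psi_x^\sharp$ depends continuously on the distribution, in the uniform norm on $|w|\le r$.

Every member of $\mathcal S$ has $\nu(x)\ge2I-1$. If $\beta>d/(d-1)$, this follows from Theorem 1. If $2I\le d+1$, it follows from $\nu(x)\ge d$. So each member has a non-zero integral $\int\psi_x^\sharp\,\partial^p\bar\partial^q\omega$ with $p+q=2I-1$. By compactness, finitely many triples $(\omega,p,q)$ suffice, and the largest modulus of the corresponding integrals is bounded below on $\mathcal S$.

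Lemma 2, (15) and the separation of the true columns now give
$$\prod_{l=1}^I\delta(M_k,\hat M_l)\le C\Delta,\qquad k=1,\dots,I,\tag{16}$$
with $C$ uniform over $\mathcal M$.

*Matching the columns.* Suppose that $C\Delta<(\varepsilon/2)^I$. Then each $M_k$ is at distance less than $\varepsilon/2$ from some $\hat M_{\pi(k)}$. By the triangle inequality, $\pi$ is a permutation and all other factors in (16) are at least $\varepsilon/2$. Hence $e(\mathbf M,\hat{\mathbf M})\le(2/\varepsilon)^IC\Delta$. If $C\Delta\ge(\varepsilon/2)^I$, the same bound holds because $e\le1$. Taking expectations and adding $e^{-T/72}$ proves (a).

(b) Apply Theorem 4 in $\mathbb C^2$, embedded in $\mathbb C^J$, and normalize the columns by rescaling the sources. For $\beta\le d/(d-1)$, dominated convergence gives $\mathrm E\exp(|x_k/K|^\beta)\to1$ as $K\to\infty$. Both models in (14) therefore belong to $\mathcal M$ for large $K$ and small $\varepsilon$. They generate the same observations. By the triangle inequality, every estimator has expected error at least $e(\mathbf M,\mathbf M')/2>0$ in one of them. ∎

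The constant in (a) comes from a compactness argument and is not explicit. We make no claim about the cost of computing the fit.

## 7 CONCLUSION

A source can be non-circular at a single order $d\ge2$, and the lightest tails for which this happens have exponent $d/(d-1)$. In circular noise of unknown distribution, the sources of finite top order play the role that Gaussian sources play in classical ICA. All other sources, including the usual digital constellations, have identifiable mixing directions, however many of them are mixed. For three or more sources that are only known to be non-circular at order 4, the worst-case error over the classes of Section 6 (with loose enough bounds) is $O(T^{-1/2})$ above the tail exponent $4/3$, and does not tend to zero at or below it.
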